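# Layer-by-Layer Learning of Deep Networks with Randomly Perturbed Output Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AdaNet architecture of Cortes et al. (2017), every hidden unit is connected to the output. We show that these connections can make a deep network much easier to learn. An adversary chooses the input distribution, the architecture and all the weights, subject to the units being bounded. Only the output weights are then perturbed at random, and the learner sees bounded noisy labels whose conditional means are the outputs.

For quadratic networks of depth $l$ with at least $3l$ outputs, we learn the outputs, along with features from which every hidden unit can be read off, in time $\kappa^{O(l^2)}$. Here $\kappa$ bounds the size, the weights, and the inverses of the perturbation size, the error and the failure probability. With an inverse-polynomial perturbation, this is quasi-polynomial for all fan-in-two Boolean circuits of polynomial size and polylogarithmic depth, a class that is cryptographically hard without the perturbation. For bounded Lipschitz activations and a single output, the same method learns networks of any fixed depth with polynomially many calls to a weak learner that fits one unit.

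## 1. Introduction

Growing a network in stages is an appealing alternative to training a fixed architecture. Each stage fits a few units on top of those already found and then freezes them. Cortes et al. (2017) developed this approach into the AdaNet algorithm, with a convex objective and generalization guarantees. Those guarantees apply to whichever network the algorithm returns. They leave open whether growth can find a good deep network when one exists.

The difficulty is that a stage sees only the labels, yet it must keep every feature that later stages will need. In the worst case this is not believed possible, since circuits of logarithmic depth already compute pseudorandom functions under standard assumptions (Naor and Reingold, 2004). Positive results for growing depth therefore restrict the problem. Some constrain both the input distribution and the hidden weights (Abbe et al., 2021; Allen-Zhu and Li, 2023). Others allow any distribution but require a label for every intermediate concept (Rivest and Sloan, 1994; Daniely, 2026).

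In this paper, we start from a feature of the AdaNet architecture itself: its output is a weighted sum of all hidden units. We assume that the weights of this sum contain a little randomness, in the sense of smoothed analysis (Spielman and Teng, 2004). Apart from bounds on their magnitudes, the hidden units are arbitrary. They may be correlated or linearly dependent in any way.

Our main observation is that one random mixture of many units is enough to find a small space that nearly contains all of them. We add noise to the labels, minimize an $\ell_1$-regularized objective, and repeat. Each fit estimates the same mixture, but the fluctuations of the fits span its ingredients. The fits then serve as the next layer.

For quadratic networks with $3l$ outputs, this gives a distribution-free algorithm whose running-time exponent is $O(l^2)$, where polynomial regression has exponent $O(2^l)$. The number of outputs does not depend on the width. For sigmoid or ReLU networks with one output and any fixed depth, it gives a polynomial reduction to fitting a single unit. We know of no earlier guarantee of either kind.

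Appendix A discusses previous work. Section 2 defines the networks and Section 3 the learning problem. Section 4 states the guarantees and the lemma behind them. Section 5 presents the algorithm, which is analyzed in Appendix B. Appendix C treats the variant for quadratic networks.

## 2. Network architecture

Let $\mathcal X$ be the input space and $\Psi\colon\mathcal X\to[-1,1]^{n_0}$ a feature map, one of whose coordinates is the constant $1$. We write $\operatorname{aconv}(A)$ for the set of finite linear combinations of elements of $A$ whose coefficients have absolute sum at most one.

Fix an activation $\varphi$ and a bound $\Lambda\ge1$. A *network of depth $l$* consists of finite families $U_0,\dots,U_l$ of functions $\mathcal X\to[-1,1]$, called units. The family $U_0$ contains the coordinates of $\Psi$. For $k\ge1$, each $h\in U_k$ has the form

$$
h=\sum_j\beta_j\,\varphi(v_j),\qquad \sum_j|\beta_j|\le\Lambda,\qquad v_j\in\Lambda\operatorname{aconv}(U_0\cup\dots\cup U_{k-1}).\tag{1}
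$$

A single term gives an ordinary neuron. Several terms give, after rescaling, the units of Cortes et al. (2017), which are taken before activation. The *size* $s$ is the total number of units, and $U=U_1\cup\dots\cup U_l$ is the family of hidden units. We consider two kinds of network.

- **Lipschitz networks.** The activation is $1$-Lipschitz with values in $[-1,1]$, like the sigmoid. ReLU networks are included with $\Lambda^2$ in place of $\Lambda$: since $|v_j|\le\Lambda$, we have $\max(v_j,0)=\Lambda\varphi(v_j/\Lambda)$ for the ReLU $\varphi$ truncated at $1$.
- **Quadratic networks.** The activation is $\varphi(t)=t^2$. Any Boolean function of two bits $b,b'\in\{0,1\}$ is a combination of $1$, $b^2$, $b'^2$ and $(b-b')^2$ with coefficients in $[-1,1]$. Every Boolean circuit of fan-in two is therefore a quadratic network with $\Lambda=4$, whose hidden units are its gates.

The network has $c$ outputs, each connected to every hidden unit:

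$$
f_a=f_{0,a}+\sum_{h\in U}w_{a,h}\,h,\qquad a\in[c].\tag{2}
$$

The functions $f_{0,a}$ are arbitrary. They can represent direct connections to the input, or any misspecification of the model. Our comparison class is $\mathcal F=\operatorname{aconv}(U_0\cup U)$.

## 3. Learning problem

The data are generated in three steps.

1. An adversary chooses a distribution $\mathcal D$ on $\mathcal X$, a network, the functions $f_{0,a}$, and an interval of length $\tau$ for each output weight. We require $|f_a|\le1$ for all weights in these intervals.
2. The weights $w_{a,h}$ are drawn independently and uniformly from their intervals. They are drawn once and are the same for all examples.
3. The learner receives i.i.d. examples $(x,y)$ with $x\sim\mathcal D$, $y\in[-1,1]^c$ and $\mathbb E[y_a\mid x]=f_a(x)$. The label distribution is otherwise arbitrary.

With $c=1$, this covers regression and binary labels. With larger $c$, each example may carry just one label out of $c+1$ classes, with $f_a(x)$ the probability of class $a$.

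Let $[t]$ denote the truncation of a real number $t$ to $[-1,1]$, and $|u|$ the Euclidean norm of a coefficient vector. We say that an algorithm *learns the network* if it returns a feature map $\Phi$ and predictors $\widehat f_a$ such that, with probability at least $1-\delta$,

$$
\mathbb E_{\mathcal D}(\widehat f_a-f_a)^2\le\min_{g\in\mathcal F}\mathbb E_{\mathcal D}(g-f_a)^2+\epsilon\quad\text{for every output }a,\tag{3}
$$

$$
\min_{|u|\le1}\mathbb E_{\mathcal D}\big([u\cdot\Phi]-h\big)^2\le\epsilon\quad\text{for every }h\in U.\tag{4}
$$

The probability is over the output weights, the sample and the algorithm. Condition (4) says that every hidden unit has a linear readout. It does not ask the learner to identify that readout.

Throughout,

$$
\kappa\ge\max\{s,\Lambda,l,c,1/\tau,1/\epsilon,1/\delta,\kappa_0\},
$$

where $\kappa_0$ is a sufficiently large universal constant. The learner knows $\Psi$, $\varphi$, $\Lambda$, $l$ and $\kappa$. Running time counts arithmetic operations, evaluations of $\Psi$ and $\varphi$, and draws of Gaussian variables.

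## 4. Learning guarantees

Our main result needs no optimization oracle.

**Theorem 1 (Quadratic networks).** *In the setting of Section 3, quadratic networks of depth $l$ with $c\ge3l$ outputs can be learned with $\kappa^{O(l^2)}$ examples and in time $\kappa^{O(l^2)}$. The constant in the exponent is universal.*

The case of circuits shows how much a small perturbation changes the problem.

**Corollary 1 (Boolean circuits).** *Let $g$ be computed by a $\{0,1\}$-valued circuit of fan-in two, size $s$ and depth $l$, and let $0<\tau\le1/(4s)$. Suppose that the labels lie in $[-1,1]^{3l}$ and have conditional means*

$$
f_a=\tfrac12g+\sum_{\text{gates }h}w_{a,h}\,h,
$$

*with independent weights uniform on $[-\tau/2,\tau/2]$. Under any input distribution, $g$ can be learned to classification error $\epsilon$, with probability $1-\delta$, in time $(s/(\tau\epsilon\delta))^{O(l^2)}$.*

At $\tau=0$, this problem contains ordinary PAC learning of the circuit. Already at logarithmic depth, that has no quasi-polynomial algorithm unless the pseudorandom functions of Naor and Reingold (2004) can be broken in quasi-polynomial time.

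Our second result covers the activations of Cortes et al. (2017) and a single output. Like AdaNet, it uses a weak learner. Ours fits a single unit: given residuals $r_i$ and the current features $\Phi$, it maximizes $|\frac1m\sum_i r_i\varphi(u\cdot\Phi(x_i))|$ over $|u|\le\Lambda$, up to a prescribed additive error.

**Theorem 2 (Lipschitz networks).** *In the setting of Section 3, Lipschitz networks of depth $l$ with a single output can be learned with $\kappa^{2^{O(l)}}$ examples, weak-learner calls and further operations. The inverse of the accuracy required of the weak learner obeys the same bound. With $c\ge l$ outputs, all these bounds become $\kappa^{O(l^2)}$.*

Fitting one unit is hard in the worst case, so Theorem 2 is a reduction. At fixed depth, it shows that fitting one unit at a time is enough and that frozen layers need never be revised.

Both theorems rest on the following lemma. Let $H$ be a Euclidean space with norm $\|\cdot\|$, and let $Z$ be a standard Gaussian vector in $H$. A *dictionary* is a compact, convex, symmetric set $\mathcal C\subset H$. Its gauge and Gaussian width are

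$$
\|F\|_{\mathcal C}=\inf\{b>0:F\in b\,\mathcal C\},\qquad \omega(\mathcal C)=\mathbb E\max_{t\in\mathcal C}\langle Z,t\rangle .
$$

For $\lambda,\sigma>0$, define

$$
P(z)=\operatorname*{argmin}_{F\in H}\ \tfrac12\|z-F\|^2+\lambda\|F\|_{\mathcal C},\qquad
J(y)h=\frac1\sigma\,\mathbb E_Z\big[P(y+\sigma Z)\,\langle Z,h\rangle\big].\tag{5}
$$

Thus $J(y)h$ is a weighted average of regularized fits to noisy versions of $y$. We call $y+\sigma Z$ a *copy of $y$ at level $\sigma$*. Different copies always use independent noise. The *precision* of a family of copies at levels $\sigma_j$ is $\sum_j\sigma_j^{-2}$.

**Lemma 1.** *Let $y=y_0+\xi h$, where $y_0,h\in H$ are fixed, $\|h\|\le1$, and $\xi$ is uniform on an interval of length $\tau$. Let $\mathbf Y$ be a finite, possibly empty, family of copies of $y$ with precision $p$. Suppose that a dictionary $\mathcal C$ and an event $G$ are determined by $\mathbf Y$, and that $\operatorname{dist}(h,\mathcal C)\le\eta$ on $G$. Then*

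$$
\mathbb E\Big[1_G\,\|h-J(y)h\|^2\Big]\le\eta^2+2\lambda\Big(\frac2\tau+\sqrt p\Big).
$$

The vector $y_0$ is arbitrary. It absorbs all the other units, including deeper ones that the dictionary cannot yet express.

The lemma also explains the running time. The fits have bounded norm once $\sigma$ is somewhat smaller than $\lambda/\omega(\mathcal C)$, and $J(y)h$ combines them with weights of order $1/\sigma$. The hidden units therefore lie near a known ellipsoid whose width is *linear* in $\omega(\mathcal C)$. We will see that the width of the next dictionary is in turn linear in that of the ellipsoid. When each layer uses new outputs, the complexity is thus multiplied by a fixed factor per layer, whereas forming all products of features would square it.

## 5. Algorithm

### 5.1. Objective function

The algorithm uses one sample $(x_i,y_i)_{i\le m}$ and a set $I$ of retained indices. For Lipschitz networks, all indices are retained. We identify a function with its values on $I$ and work in $H=\mathbb R^I$ with

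$$
\langle F,F'\rangle=\frac1m\sum_{i\in I}F(i)F'(i).
$$

A standard Gaussian vector in this space has independent $N(0,m)$ entries. We write $y_a$ for the vector of labels of output $a$.

Let $\Phi_{k-1}$ be the features available before stage $k$. For Lipschitz networks, the *candidates* of that stage are

$$
\pm\Lambda\,\varphi(u\cdot\Phi_{k-1}),\qquad |u|\le\Lambda.\tag{6}
$$

The dictionary $\mathcal C_k$ is their convex hull in $H$. The objective in (5) is then the squared loss with an $\ell_1$ penalty on the weights of the new units.

We minimize it by the conditional gradient method. The procedure $\mathrm{Fit}(z,\lambda,T)$ starts from $F=0$ and, for $\nu=0,\dots,T-1$, does the following.

1. Obtain from the weak learner a candidate $t$ with $\langle z-F,t\rangle\ge\max_{t'\in\mathcal C_k}\langle z-F,t'\rangle-1/T$.
2. Let $\gamma=2/(\nu+2)$. If $\langle z-F,t\rangle>\lambda$, replace $F$ by $(1-\gamma)F+\gamma t/\lambda$. Otherwise replace it by $(1-\gamma)F$.

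The result is a subnetwork with at most $T$ neurons, defined on all of $\mathcal X$.

### 5.2. Description

Stage $k$ fits output $a_k$. In Theorem 2 we take $a_k=1$ for a single output and $a_k=k$ when $c\ge l$. Set $Q=\kappa^{16l}$ and $R_0=\kappa$, and define recursively

$$
p_k=\sum_{j<k:\ a_j=a_k}n_j\sigma_j^{-2},\qquad
\lambda_k=\frac{1}{Q^3\sqrt{1+p_k}},\qquad
\sigma_k=\frac{\lambda_k}{Q^2R_{k-1}},
$$

$$
R_k=5/\sigma_k,\qquad n_k=\lceil Q^2\sigma_k^{-2}\rceil,\qquad T_k=\lceil\sigma_k^{-4}\rceil .
$$

Let $S=1/\sigma_l$ and $m=\lceil S^{14}\rceil$. We have not optimized these choices.

> **Algorithm.** Set $\Phi_0=\Psi$. For $k=1,\dots,l$:
>
> 1. Draw $n_k$ copies $z_1,\dots,z_{n_k}$ of $y_{a_k}$ at level $\sigma_k$.
> 2. Compute $F_j=\mathrm{Fit}(z_j,\lambda_k,T_k)$ for each $j$.
> 3. Form $\Phi_k$ by appending the features $2F_j/(\sigma_k\sqrt{n_k})$ to $\Phi_{k-1}$.
>
> Return $\Phi=\Phi_l$. For each $a$, return $\widehat f_a=[u_a\cdot\Phi]$, where $u_a$ minimizes $\|u\cdot\Phi-y_a\|^2$ over $|u|\le1$ to within $\kappa^{-2}$.

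For quadratic networks, Appendix C modifies the candidates so that the weak learner becomes an eigenvector computation. It also discards a small fraction of the sample before each stage.

## 6. Conclusion

We showed that slightly random connections from all hidden units to the outputs allow a deep network to be learned one frozen layer at a time, under any input distribution. For quadratic networks with $3l$ outputs, the algorithm is explicit and runs in quasi-polynomial time up to polylogarithmic depth. For Lipschitz networks of fixed depth, one output and a single-unit weak learner suffice. We do not know whether Theorem 1 holds with a single output, or whether its exponent must grow with the depth.

## References

- Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., and Nagaraj, D. The staircase property: how hierarchical structure can guide deep learning. *NeurIPS*, 2021.
- Allen-Zhu, Z. and Li, Y. Backward feature correction: how deep learning performs deep (hierarchical) learning. *COLT*, 2023.
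- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Breiman, L. Randomizing outputs to increase prediction accuracy. *Machine Learning*, 2000.
- Cortes, C., Gonzalvo, X., Kuznetsov, V., Mohri, M., and Yang, S. AdaNet: adaptive structural learning of artificial neural networks. *ICML*, 2017.
- Daniely, A. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- Daniely, A., Srebro, N., and Vardi, G. Computational complexity of learning neural networks: smoothness and degeneracy. *NeurIPS*, 2023.
- Fahlman, S. and Lebiere, C. The cascade-correlation learning architecture. *NIPS*, 1990.
- Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Huang, F., Ash, J., Langford, J., and Schapire, R. Learning deep ResNet blocks sequentially using boosting theory. *ICML*, 2018.
- Jaggi, M. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
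- Lee, W. S., Bartlett, P., and Williamson, R. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Transactions on Information Theory*, 1996.
- Livni, R., Shalev-Shwartz, S., and Shamir, O. On the computational efficiency of training neural networks. *NIPS*, 2014.
- Malach, E. and Shalev-Shwartz, S. The implications of local correlation on learning some deep functions. *NeurIPS*, 2020.
- Naor, M. and Reingold, O. Number-theoretic constructions of efficient pseudo-random functions. *JACM*, 2004.
- Ren, Y., Wang, Z., and Lee, J. D. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
- Rivest, R. and Sloan, R. A formal model of hierarchical concept learning. *Information and Computation*, 1994.
- Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *JACM*, 2004.
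- Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.
- Tropp, J. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- Wolpert, D. Stacked generalization. *Neural Networks*, 1992.
- Zhang, Y., Lee, J. D., and Jordan, M. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.
- Zou, H., Hastie, T., and Tibshirani, R. On the "degrees of freedom" of the lasso. *Annals of Statistics*, 2007.

## A. Related work

**Growing networks.** Adding and freezing units goes back at least to Fahlman and Lebiere (1990). For one hidden layer, greedy fitting reduces learning to a single-unit problem (Lee et al., 1996; Bach, 2017). Theorem 2 gives such a reduction at every fixed depth, at the price of random output weights. Huang et al. (2018) analyze layerwise training under the assumption that each new layer has an edge. We make no assumption of progress.

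**Distribution-free algorithms.** Kernel and polynomial methods learn norm-bounded networks with suitable smooth activations, at a cost that is doubly exponential or worse in the depth (Livni et al., 2014; Zhang et al., 2016). Rivest and Sloan (1994) and Daniely (2026) reach polynomial depth in polynomial time when the intermediate concepts are themselves labeled. Theorem 1 is slower, but uses only $3l$ noisy mixtures with unknown coefficients, whatever the width.

**Hierarchical targets.** The closest model is that of Allen-Zhu and Li (2023), who also study quadratic networks whose layers all contribute to the output. They obtain polynomial time with one output and stochastic gradient descent. Their depth is $o(\log\log n_0)$, and they assume rapidly decaying layer contributions, well-conditioned weights and regularity of the distribution. Abbe et al. (2021) and Ren et al. (2026) treat hierarchies of parity functions. Malach and Shalev-Shwartz (2020) treat tree circuits under correlation assumptions. The idea that intermediate units should be visible in the label is common to these works. Our contribution is to obtain usable visibility from random output weights alone. Daniely et al. (2023) show that perturbing the weights of an ordinary layered network does not remove hardness.

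**Tools.** Training on noisy copies of the labels is due to Breiman (2000), and using predictors as features to Wolpert (1992). Gaussian integration by parts for an estimator comes from Stein (1981); see Zou et al. (2007) for the lasso. The integration over $\xi$ in Lemma 1 follows the proof of the van Trees inequality (Gill and Levit, 1995). Our analysis of $\mathrm{Fit}$ is the standard one (Jaggi, 2013), and Livni et al. (2014) select quadratic units by eigenvectors.

## B. Proofs

### B.1. Proof of Lemma 1

Let $K=\{r:\langle r,t\rangle\le\lambda\text{ for all }t\in\mathcal C\}$. Its support function is $\lambda\|\cdot\|_{\mathcal C}$, so by Moreau's decomposition $z-P(z)$ is the projection of $z$ on $K$. In particular,

$$
\|P(z)\|=\operatorname{dist}(z,K).\tag{7}
$$

Moreover, $P(z)$ and $z-P(z)$ are the gradients of the convex functions $\frac12\operatorname{dist}(z,K)^2$ and $\sup_{r\in K}(\langle z,r\rangle-\frac12\|r\|^2)$.

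Put $\overline P(y)=\mathbb E_ZP(y+\sigma Z)$. Differentiating the Gaussian density shows that $\overline P$ is smooth with Jacobian $J(y)$. Both $J(y)$ and $A=\mathrm{Id}-J(y)$ are Hessians of convex functions. Hence $A$ is symmetric and $0\preceq A\preceq\mathrm{Id}$.

On $G$, let $t$ be the point of $\mathcal C$ nearest to $h$. Off $G$, let $t=0$. Define

$$
\psi(\xi,\mathbf Y)=\langle y-\overline P(y),t\rangle,
$$

where $\mathbf Y$ enters through $\mathcal C$ and $t$. Since $y-\overline P(y)$ is an average of points of $K$, we have $|\psi|\le\lambda$. With $\mathbf Y$ held fixed, $\partial_\xi\psi=\langle Ah,t\rangle$. On $G$,

$$
\eta^2\ge\langle A(h-t),h-t\rangle\ge\langle Ah,h\rangle-2\langle Ah,t\rangle\ge\|Ah\|^2-2\,\partial_\xi\psi .
$$

Off $G$ we have $\partial_\xi\psi=0$. Therefore

$$
\mathbb E\big[1_G\|Ah\|^2\big]\le\eta^2+2\,\mathbb E\,\partial_\xi\psi .\tag{8}
$$

Write $\mathbf Y=(y+\sigma_jZ_j)_j$. The derivative in $\xi$ of its log-density is $D=\sum_j\langle Z_j,h\rangle/\sigma_j$, and $\mathbb ED^2\le p$. Since $\psi$ and $\partial_\xi\psi$ are bounded, we may differentiate under the integral:

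$$
\frac{d}{d\xi}\mathbb E[\psi\mid\xi]=\mathbb E[\partial_\xi\psi\mid\xi]+\mathbb E[\psi D\mid\xi].
$$

The average of the left side over an interval of length $\tau$ is at most $2\lambda/\tau$. The last term is at most $\lambda\sqrt p$ in absolute value. Thus $\mathbb E\,\partial_\xi\psi\le\lambda(2/\tau+\sqrt p)$, and (8) completes the proof. ∎

### B.2. Sizes and label noise

By definition, $1/\sigma_k=Q^5R_{k-1}\sqrt{1+p_k}$. If the outputs $a_k$ are distinct, then $p_k=0$ and

$$
S\le\kappa(5Q^5)^l=\kappa^{O(l^2)}.
$$

In every case $p_k\le4Q^2\sigma_{k-1}^{-4}$ for $k\ge2$. Hence $1/\sigma_k\le Q^7\sigma_{k-1}^{-3}$ and

$$
S\le Q^{4\cdot3^l}=\kappa^{2^{O(l)}}.
$$

Since $S\ge Q^5$, we have $n_k\le S^3$ and $T_k\le2S^4$, and $\Phi_l$ has at most $S^4$ coordinates. The total precision of all copies, including those of Appendix C, is at most $S^6$. Finally, $\log m\le57\cdot3^l\log Q$ and $3^l\le Q^{1/16}$, so

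$$
m\le e^{Q/8}.\tag{9}
$$

Until its last step, the algorithm sees the labels only through copies, whose number and levels are fixed in advance. We may regard all copies as drawn on the whole sample at the start. In the *ideal experiment*, they are copies of $(f_a(x_i))_i$ instead of $y_a$.

**Lemma 2.** *The joint laws of the weights, the inputs and the copies in the real and ideal experiments are within $\kappa^{-2}$ in total variation.*

*Proof.* Condition on the weights and inputs. Different examples are then independent. Index the copies by $j$, with output $a(j)$ and level $\sigma(j)$, and let $p\le S^6$ be their total precision.

For a given example $i$, let $e,e'$ be independent draws of the centered label $y_i-f(x_i)$. The real law of its copies is a mixture of shifts of the ideal Gaussian law. Integrating the product of two likelihood ratios gives

$$
1+\chi^2=\mathbb E\exp\Big(\sum_j\frac{e_{a(j)}e'_{a(j)}}{m\,\sigma(j)^2}\Big).
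$$

The exponent has mean zero and absolute value at most $4p/m$. By Hoeffding's lemma, $1+\chi^2\le\exp(8p^2/m^2)$. Multiplying over the examples bounds the total variation by $\frac12(e^{8p^2/m}-1)^{1/2}\le2/S$. ∎

We work in the ideal experiment until Section B.4, and write $y_a$ for the vector of values of $f_a$. In particular, $\|y_a\|\le1$.

### B.3. One stage

Fix $k$, drop it from $\lambda_k,\sigma_k,n_k,T_k,\mathcal C_k$, and put $W=QR_{k-1}$. Then $\lambda/\sigma=QW$. Call $Z$ *moderate* if $\sigma\max_{t\in\mathcal C}\langle Z,t\rangle\le\lambda/2$.

**Lemma 3.** *Suppose that $\|y\|\le1$ and $\omega(\mathcal C)\le W$, and let $z=y+\sigma Z$. Then:*

1. *$Z$ is moderate with probability at least $1-e^{-Q}$.*
2. *For moderate $Z$, $\|P(z)\|\le1$ and $\|\mathrm{Fit}(z,\lambda,T)-P(z)\|\le6\sigma/Q$.*
3. *$\mathbb E\|P(z)\|^4\le2$.*

*Proof.* For $t\in\mathcal C$, symmetry gives $\sqrt{2/\pi}\,\|t\|=\mathbb E|\langle Z,t\rangle|\le W$. So $\mathcal C$ has radius $\rho\le\sqrt{\pi/2}\,W$. By Gaussian concentration, $\max_t\langle Z,t\rangle$ exceeds $QW/2$ with probability at most $\exp(-(Q/2-1)^2/\pi)\le e^{-Q}$. This proves the first claim.

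If $Z$ is moderate, then $\sigma Z\in K$, and (7) gives $\|P(z)\|\le\|y\|\le1$. Comparing the objective at $P(z)$ and at $0$ gives

$$
\tfrac\lambda2\|P(z)\|_{\mathcal C}\le\langle y,P(z)\rangle-\tfrac12\|P(z)\|^2\le\tfrac12 .
$$

The minimum in (5) therefore equals the minimum of $\frac12\|z-F\|^2+\lambda b$ over pairs $(F,b)$ with $0\le b\le1/\lambda$ and $F\in b\,\mathcal C$. This domain is the convex hull of $(0,0)$ and the points $(t/\lambda,1/\lambda)$, for candidates $t$.

$\mathrm{Fit}$ is the conditional gradient method on this domain, with each linear subproblem solved to within $1/(\lambda T)$. Its optimality gaps satisfy

$$
\Delta_{\nu+1}\le(1-\gamma)\Delta_\nu+\frac{\gamma}{\lambda T}+\frac{2\gamma^2\rho^2}{\lambda^2},\qquad\gamma=\frac2{\nu+2}.
$$

By induction,

$$
\Delta_T\le\frac1{\lambda T}+\frac{8\rho^2}{\lambda^2(T+2)}\le\frac{14W^2}{\lambda^2T}.
$$

The objective in (5) is $1$-strongly convex, so the final iterate is within $6W/(\lambda\sqrt T)\le6\sigma/Q$ of $P(z)$. This proves the second claim.

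For every $Z$, (7) gives $\|P(z)\|\le1+\|Z\|$. By Cauchy–Schwarz and (9),

$$
\mathbb E\|P(z)\|^4\le1+O(m^2)\,e^{-Q/2}\le2. \qquad∎
$$

**Lemma 4.** *Let $\eta\ge1/Q$. Let $G$ be an event determined by the inputs and the copies used before the fits of stage $k$. Suppose that, on $G$, $\omega(\mathcal C)\le W$ and $\operatorname{dist}(h,\mathcal C)\le\eta$ for all $h\in U_k$. Outside an event of probability $7\kappa^{-3}$, $G$ implies the following.*

1. *The squared norms of the new features sum to at most $16/\sigma^2$.*
2. *Every $h\in U_k$ is within $\kappa^3\eta$ of a combination of the new features with coefficient vector $|u|\le1$.*

*Proof.* Let $y=y_{a_k}$ and fix $h\in U_k$. Condition on the inputs, on all weights except $\xi=w_{a_k,h}$, and on the copies of the other outputs. The weight $\xi$ is still uniform, and the space $H$ is fixed. The dictionary and $G$ are now determined by the earlier copies of $y$, whose precision is $p_k$. Lemma 1 gives

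$$
\mathbb E\big[1_G\|h-J(y)h\|^2\big]\le\eta^2+2Q^{-3}(2\kappa+1)\le2\eta^2.\tag{10}
$$

Write $z_j=y+\sigma Z_j$ for the new copies, and define

$$
u_j=\frac{\langle Z_j,h\rangle}{2\sqrt n},\qquad
\widetilde h=\sum_ju_j\frac{2P(z_j)}{\sigma\sqrt n}=\frac1{n\sigma}\sum_jP(z_j)\langle Z_j,h\rangle .
$$

Given the weights and the past, $\widetilde h$ is an average of $n$ independent vectors with mean $J(y)h$. By Cauchy–Schwarz, Lemma 3 and $\mathbb E\langle Z,h\rangle^4\le3$,

$$
\mathbb E\big[1_G\|\widetilde h-J(y)h\|^2\big]\le\frac{\sqrt6}{n\sigma^2}\le3\eta^2.\tag{11}
$$

By Markov's inequality, both distances in (10) and (11) are at most $\kappa^2\eta$ on $G$, except with probability $5\kappa^{-4}$. By Chebyshev's inequality, $|u|>1$ with probability at most $1/n\le\kappa^{-4}$. We take a union bound over the at most $\kappa$ units. We also exclude the event that $G$ holds and some $Z_j$ is not moderate, which has probability at most $ne^{-Q}\le\kappa^{-3}$. The total is at most $7\kappa^{-3}$.

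On what remains of $G$, Lemma 3 gives $\|F_j\|\le2$, which proves the first claim. Replacing each $P(z_j)$ by $F_j$ changes $\widetilde h$ by at most $|u|\,(2/\sigma)(6\sigma/Q)\le12/Q$. The total error is at most $2\kappa^2\eta+12/Q\le\kappa^3\eta$. ∎

### B.4. From the sample to the distribution

Put $\epsilon_k=\kappa^{14k}/Q$, so that $\epsilon_l\le\kappa^{-2}$. Let $G_k$ be the event that the following hold after stage $k$, with norms taken on the current set $I$:

- **(a)** The squared norms of the coordinates of $\Phi_k$ sum to at most $R_k^2$.
- **(b)** For every $h\in U_0\cup\dots\cup U_k$, there is $|u|\le1$ with $\|h-u\cdot\Phi_k\|\le\epsilon_k$.
- **(c)** At most $k\kappa^{-3}m$ examples have been discarded.

These events depend only on the inputs and the copies. The event $G_0$ always holds. Properties (a) and (b) are preserved when $I$ shrinks.

**Lemma 5.** *If $G_l$ has probability at least $1-13\kappa^{-2}$ in the ideal experiment, then the algorithm learns the network in the real experiment.*

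*Proof.* By Lemma 2, $G_l$ has real probability at least $1-14\kappa^{-2}$. From now on, $y_a$ denotes the real labels.

We first prove uniform convergence. After padding with zeros, every function $[u\cdot\Phi_l]$ with $|u|\le1$ that the algorithm can produce belongs to one fixed architecture. It has at most $M=S^{12}$ parameters, each in $[-M,M]$.

Let $V_k\ge1$ bound, over this parameter cube, both the coordinates of $\Phi_k$ and their Lipschitz constants with respect to the maximum norm of the parameters. We can take $V_0=1$. A pre-activation at the next stage is bounded by $M^2V_k$ and has Lipschitz constant at most $2M^2V_k$. For either kind of activation, we can therefore take $V_{k+1}=M^7V_k^2$. The final function is $M^{7\cdot2^l}$-Lipschitz in the parameters. A grid then gives a uniform $\kappa^{-3}$-cover of the class with at most $\exp(S^{13})$ elements.

Condition on the output weights, and let $g_a\in\mathcal F$ attain the minimum in (3). Apply Hoeffding's inequality to the squared losses of the cover elements against each label $y_a$ and each unit $h$, and to the loss of $g_a$ against $y_a$. These losses lie in $[0,4]$, and $m\ge S^{14}$. With probability at least $1-\kappa^{-2}$, the empirical and expected losses differ by at most $\kappa^{-2}$, for the whole class and for each $g_a$.

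Suppose that this event and $G_l$ both hold. By (b) and convexity, some $|u|\le1$ satisfies $\|u\cdot\Phi-g_a\|\le\kappa^{-2}$. Hence

$$
\|u_a\cdot\Phi-y_a\|^2\le\|g_a-y_a\|^2+6\kappa^{-2}.
$$

Truncation does not increase the loss, and the discarded examples add at most $4\kappa^{-2}$. The expected loss of $\widehat f_a$ thus exceeds that of $g_a$ by at most $12\kappa^{-2}\le\epsilon$. Since $\mathbb E[y_a\mid x]=f_a(x)$, this is (3).

Likewise, the readout of $h$ in (b) has expected squared error at most $\kappa^{-4}+5\kappa^{-2}\le\epsilon$ after truncation, which is (4). The total failure probability is at most $15\kappa^{-2}\le\delta$. ∎

### B.5. Proof of Theorem 2

Assume $G_{k-1}$. By the Gaussian contraction inequality and (a),

$$
\mathbb E\max_{|u|\le\Lambda}\big\langle Z,\varphi(u\cdot\Phi_{k-1})-\varphi(0)\big\rangle
\le\mathbb E\max_{|u|\le\Lambda}\langle Z,u\cdot\Phi_{k-1}\rangle\le\Lambda R_{k-1}.
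$$

The maximum on the left is nonnegative, so allowing both signs at most doubles its expectation. Restoring the constant $\varphi(0)$ gives

$$
\omega(\mathcal C_k)\le\Lambda(1+2\Lambda R_{k-1})\le QR_{k-1}.
$$

By (b), each pre-activation $v_j$ in (1) is within $\Lambda\epsilon_{k-1}$ of some $u\cdot\Phi_{k-1}$ with $|u|\le\Lambda$. Every $h\in U_k$ is therefore within $\Lambda^2\epsilon_{k-1}$ of $\mathcal C_k$.

Apply Lemma 4 with $G=G_{k-1}$ and $\eta=\kappa^{11}\epsilon_{k-1}$. We have $\kappa^3\eta=\epsilon_k$ and $R_{k-1}^2+16\sigma_k^{-2}\le R_k^2$. Thus $\Pr(G_{k-1}\setminus G_k)\le7\kappa^{-3}$ in the ideal experiment. Summing over $k\le l\le\kappa$ verifies the hypothesis of Lemma 5. All resources are polynomial in $S$, which was bounded in Section B.2. ∎

## C. Alternative algorithm for quadratic networks

Squaring creates one new difficulty. An approximation that is good in mean square may be very large on a few examples, and its square is then a poor approximation. The learner cannot locate these examples directly, because it does not know the hidden units. It can locate most of them through two further outputs: where the approximation of a unit is large, the approximation of a random mixture is usually large too.

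At stage $k$, write $\Phi=\Phi_{k-1}$ and $R=R_{k-1}$, and let $N$ be the number of coordinates of $\Phi$. Define ridge regression on the current set $I$ by

$$
u(z)=\operatorname*{argmin}_u\ \|z-u\cdot\Phi\|^2+\epsilon_{k-1}^2|u|^2,\qquad Lz=u(z)\cdot\Phi .
$$

The map $L$ is linear and symmetric, satisfies $0\preceq L\preceq\mathrm{Id}$, and has rank at most $N$. We take $a_k=3k$ and make two changes to the algorithm.

**Filtering.** Before the fits, draw copies $z'$ of $y_{3k-2}$ and $z''$ of $y_{3k-1}$ at level $N^{-1/2}$. Retain an index $i\in I$ only if

$$
|\Phi(x_i)|\le\kappa^3R,\qquad|(Lz')(i)|\le\kappa^3,\qquad|(Lz'')(i)|\le\kappa^3.
$$

Call the retained set $I'$. The rest of the stage takes place on $I'$.

**Candidates.** Replace (6) by

$$
\pm\Lambda\,(u\cdot\Phi)^2,\qquad |u|^2+\|u\cdot\Phi\|_{I'}^2\le6\Lambda^2.\tag{12}
$$

To optimize over these candidates, set

$$
\Sigma=\frac1m\sum_{i\in I'}\Phi(x_i)\Phi(x_i)^\top,\qquad
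q_i=(\mathrm{Id}+\Sigma)^{-1/2}\Phi(x_i),\qquad
B(r)=\frac1m\sum_{i\in I'}r_i\,q_iq_i^\top .
$$

The substitution $u=(\mathrm{Id}+\Sigma)^{-1/2}u'$ gives

$$
\max_{t\in\mathcal C_k}\langle r,t\rangle=6\Lambda^3\,\|B(r)\|_{\mathrm{op}}.\tag{13}
$$

An optimal candidate comes from an eigenvector of $B(r)$ with largest absolute eigenvalue. The weak learner, to accuracy $1/T_k$, therefore runs in time polynomial in $S$.

**Lemma 6.** *In the ideal experiment, outside an event of probability $6\kappa^{-3}$, $G_{k-1}$ implies the following.*

1. *Filtering discards at most $\kappa^{-3}m$ examples.*
2. *$\omega(\mathcal C_k)\le QR$.*
3. *Every $h\in U_k$ is within $\kappa^{11}\epsilon_{k-1}$ of $\mathcal C_k$ on $I'$.*

*Proof.* Condition on the inputs and the earlier stages, and assume $G_{k-1}$. Outputs $3k-2$ and $3k-1$ have not been used, so their weights are still independent and uniform. Write $\theta=\epsilon_{k-1}$.

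*Discarded examples.* We have

$$
\mathbb E\|Lz'\|_I^2\le1+\frac{\operatorname{tr}L^2}{N}\le2,
$$

and the same holds for $z''$. Together with (a), this bounds the expected number of discarded examples by $5\kappa^{-6}m$. The first claim fails with probability at most $5\kappa^{-3}$.

*Width.* We can write $B(Z)=\sum_{i\in I'}\gamma_iB_i$, with independent standard normal $\gamma_i$ and $B_i=q_iq_i^\top/\sqrt m$. For symmetric $N\times N$ matrices, the matrix Gaussian inequality (Tropp, 2015, Theorem 4.1.1) states that

$$
\mathbb E\Big\|\sum_i\gamma_iB_i\Big\|_{\mathrm{op}}\le\sqrt{2\log(2N)\,\Big\|\sum_iB_i^2\Big\|_{\mathrm{op}}}.
$$

Filtering ensures that $|q_i|\le\kappa^3R$, so

$$
\sum_iB_i^2\preceq\kappa^6R^2\,(\mathrm{Id}+\Sigma)^{-1/2}\,\Sigma\,(\mathrm{Id}+\Sigma)^{-1/2}\preceq\kappa^6R^2\,\mathrm{Id}.
$$

We have $N\le S^4$, and $\log S\le\kappa^4$ because the outputs $a_k$ are distinct. By (13),

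$$
\omega(\mathcal C_k)\le6\kappa^6R\sqrt{2\log(2N)}\le QR.
$$

*Approximation.* Let $h$ be a hidden unit of an earlier layer, and put $e_h=Lh-h$. Comparing the ridge objective with its value at the coefficients given by (b), we get

$$
\|e_h\|_I\le\sqrt2\,\theta,\qquad|u(h)|\le\sqrt2.\tag{14}
$$

For each $i\in I$, the value $(Lz')(i)$ equals $w_{3k-2,h}\,(Lh)(i)$ plus a term independent of $w_{3k-2,h}$. That weight has density at most $1/\tau\le\kappa$, so

$$
\Pr\big(|(Lz')(i)|\le\kappa^3\big)\le\frac{2\kappa^4}{|(Lh)(i)|}.
$$

The same bound holds independently for $z''$. Hence $\Pr(i\in I')\le4\kappa^8/(Lh)(i)^2$.

If $|e_h(i)|\ge2$, then $|(Lh)(i)|\ge|e_h(i)|/2$, because $|h|\le1$. If $|e_h(i)|<2$, then $e_h(i)^4\le4e_h(i)^2$. In both cases,

$$
\Pr(i\in I')\,e_h(i)^4\le16\kappa^8e_h(i)^2.
$$

Summing over $i$ gives $\mathbb E\|e_h^2\|_{I'}^2\le32\kappa^8\theta^2$. By Markov's inequality and a union bound, except with probability $32\kappa^{-5}\le\kappa^{-3}$,

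$$
\|e_h^2\|_{I'}\le\kappa^7\theta\qquad\text{for every earlier hidden unit }h.\tag{15}
$$

An input unit is itself a coordinate of $\Phi$. For such a unit we instead take $u(h)$ to be that coordinate vector and $e_h=0$, so that (14) and (15) still hold.

Now let $v=\sum_h\alpha_hh$ be a pre-activation of layer $k$, with $\sum_h|\alpha_h|\le\Lambda$. Set

$$
u=\sum_h\alpha_hu(h),\qquad\widehat v=u\cdot\Phi,\qquad d=\widehat v-v .
$$

All remaining norms are on $I'$. We have $|v|\le\Lambda$ pointwise. By (14), $|u|\le\sqrt2\Lambda$ and $\|d\|\le\sqrt2\Lambda\theta$. Thus $\|\widehat v\|\le2\Lambda$, and $u$ satisfies the constraint in (12).

By Cauchy–Schwarz, $d^2\le\Lambda\sum_h|\alpha_h|e_h^2$ pointwise. With (15), this gives

$$
\|\widehat v^{\,2}-v^2\|\le2\Lambda\|d\|+\|d^2\|\le3\Lambda^2\theta+\Lambda^2\kappa^7\theta\le2\kappa^9\theta .
$$

A unit $\sum_j\beta_jv_j^2$ of layer $k$ is therefore within $2\kappa^{10}\theta\le\kappa^{11}\theta$ of $\sum_j\beta_j\widehat v_j^{\,2}$, which belongs to $\mathcal C_k$. ∎

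**Proof of Theorem 1.** Let $G$ be the intersection of $G_{k-1}$ with the three conclusions of Lemma 6. This event is determined by the inputs and the copies used before the fits of stage $k$. Lemma 4 with $\eta=\kappa^{11}\epsilon_{k-1}$ then gives (a) and (b) at stage $k$, as in Section B.5, and Lemma 6 gives (c). Hence

$$
\Pr(G_{k-1}\setminus G_k)\le13\kappa^{-3}
$$

in the ideal experiment. Summing over $k\le l\le\kappa$ and applying Lemma 5 proves (3) and (4).

The outputs $a_k=3k$ are distinct, so $S=\kappa^{O(l^2)}$. The algorithm consists of polynomially many, in $S$, least-squares and eigenvector computations of size polynomial in $S$. ∎

**Proof of Corollary 1.** The circuit is a quadratic network with $\Lambda=4$, and $g$ is one of its units. Since $\sum_h|w_{a,h}|\le s\tau/2\le1/8$, we have $f_a\in\mathcal F$ and $|f_a-g/2|\le1/8$. Apply Theorem 1 with accuracy $\epsilon/64$, and predict $1$ exactly when $\widehat f_1>1/4$. A mistake requires $|\widehat f_1-f_1|\ge1/8$, which has probability at most $\epsilon$ by (3) and Markov's inequality. Since $l\le s$, we may take $\kappa=O(s/(\tau\epsilon\delta))$. ∎
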